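# No Dichotomy for Conjunctive Regular Path Queries under Injective Semantics, unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Under simple-path semantics, evaluating a fixed regular path query between two given nodes is in AC⁰, NL-complete or NP-complete. Figueira and Romero raised the question of extending this trichotomy to conjunctive regular path queries (CRPQs) under atom-injective and query-injective semantics. We show that no such extension exists for either semantics, unless P = NP.

The failure already occurs for Boolean queries with a single one-way atom, which ask whether a directed edge-labeled graph has a simple path with label in a fixed regular language. If P ≠ NP, these queries include infinitely many pairwise incomparable NP-intermediate problems, and their tractability is undecidable. Under the Exponential Time Hypothesis, one of them has data complexity $n^{\Theta(\log n)}$.

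## 1 Introduction

A *regular path query* (RPQ) $x\xrightarrow{L}y$ selects the pairs of nodes of a graph database that are joined by a path with label in the regular language $L$. *Conjunctive RPQs* (CRPQs) combine such atoms by conjunction and existential quantification. Practical query languages can require the matched paths to be *simple*, that is, free of repeated nodes. This makes evaluation NP-complete even for fixed languages such as $a^*ba^*$ [12], so one would like to know which queries remain tractable.

*Injective semantics.* For RPQs the answer is known. Bagan, Bonifati and Groz [3] proved that, for fixed $L$ and with both end nodes given in the input, evaluation is in AC⁰, NL-complete or NP-complete, and that the case can be computed from $L$. A similar trichotomy holds for trails [10].

Figueira and Romero [6] extended simple-path semantics to CRPQs in two ways, called *atom-injective* and *query-injective*. They pointed to the generalization of the trichotomy to these semantics as a difficult problem [6, §3]. Some special cases have a long history. Finding a subdivision of a fixed digraph is classified when the branch nodes are given [7], and only in part when they are not [4]. Cycles of prescribed length modulo an integer [1] and RPQs on undirected graphs [11] have also been studied. These works seek to place each query in P or to prove it NP-complete.

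*Contribution.* We show that this cannot be done for all CRPQs, unless P = NP. It suffices to quantify the two end nodes of a single RPQ, that is, to consider
$$Q_L=\exists x,y\;\; x\xrightarrow{L}y .$$
The two injective semantics coincide on these queries. We prove the following about their data complexity, where the finite alphabet may depend on the query.

1. If P ≠ NP, infinitely many queries $Q_L$ have pairwise incomparable evaluation problems under polynomial-time Turing reductions. None of these problems is in P or NP-hard (Theorem 3.2).
2. If P ≠ NP, deciding whether $Q_L$ can be evaluated in polynomial time is $\Sigma^0_2$-complete, hence undecidable (Theorem 3.3).
3. For every integer $c\ge 2$, some $Q_L$ can be evaluated in time $2^{O(\log^c n)}$ but, under the Exponential Time Hypothesis (ETH), not in time $2^{o(\log^c n)}$ (Theorem 3.4).

| | end nodes given [3] | end nodes quantified |
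|---|---|---|
| data complexity | AC⁰, NL-c or NP-c | infinitely many degrees (3.2) |
| deciding tractability from an NFA | PSPACE-c | $\Sigma^0_2$-c (3.3) |

**Figure 1.** One atom under simple-path semantics, assuming P ≠ NP.

All three results follow from one construction (Theorem 3.1). It turns a Turing machine into a regular language, so that the run of the machine dictates how many bits must be guessed to evaluate the query.

The starting point comes from the undecidability proof for containment in [6]. If a word may not label a simple path, then a walk with that label must repeat a node, and this can force two paths to zip together. We use this idea on arbitrary databases instead of expansions of a query. The final diagonalization follows Ladner [9].

Feder and Vardi [5] ruled out dichotomies for several fragments of existential second-order logic by having formulas verify computations laid out in the input. That method is not directly available here. A minimal database satisfying $Q_L$ is a bare path, on which only a finite automaton runs. Our computations are therefore certified by the *difference between two matches*: if two matches make different choices at a point that matters, their intersections must spell out a run of the machine.

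*Organization.* After the preliminaries in §2, we state the main theorem and derive its consequences in §3. We define the language in §4, prove the lower bound in §5 and the upper bound in §6, and conclude in §7.

## 2 Preliminaries

*Graph databases and paths.* A **graph database** is a finite directed graph whose edges are labeled by letters of a finite alphabet. We write $n$ for its number of nodes. A **walk** is a sequence of consecutive edges, all followed forward, and its label is the word that they spell. It is a **simple path** if no node occurs twice. An edge **separates** $x$ from $y$ in a graph if every walk from $x$ to $y$ traverses it.

*Semantics.* Atom-injective semantics maps each atom with distinct variables to a simple path. Query-injective semantics also requires distinct variables to have distinct images, and paths of distinct atoms to share no internal node [6]. If $\varepsilon\notin L$, then under both semantics $Q_L$ holds exactly when some simple path has its label in $L$.

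*Subword-closed languages.* A language is **subword-closed** if it is closed under deleting letters. The next lemma is the shortcutting argument of Mendelzon and Wood [12].

**Lemma 2.1.** *Let $K$ be regular and subword-closed, and let $w_1,w_2$ be non-empty words.*

1. *Suppose that $G$ has no simple path with label in $w_1Kw_2$. Let $\pi_1\rho\pi_2$ be a walk in which $\pi_1,\pi_2$ are labeled $w_1,w_2$ and $\rho$ has its label in $K$. Then a node of $\pi_1$ other than the last, or a node of $\pi_2$ other than the first, occurs twice in the walk.*
2. *The existence of a simple path with label in $w_1Kw_2$ can be tested in polynomial time.*

*Proof.* If none of those nodes is repeated, deleting closed subwalks from $\rho$ gives a simple path with label in $w_1Kw_2$. This proves (1). For (2), try all $\pi_1,\pi_2$ and search for a walk $\rho$ avoiding those nodes. ∎

## 3 The evaluation problem

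| **Problem** | $\mathrm{Eval}(L)$, for a fixed regular language $L$ with $\varepsilon\notin L$ |
|---|---|
| **Given** | A graph database $G$. |
| **Question** | Does $G$ have a simple path with label in $L$? |

This problem is always in NP.

A **flagged machine** is a deterministic one-tape Turing machine $M$ in which some states are *flagged*. It starts on a blank right-infinite tape and runs forever. Let $H_M$ be the set of times $k\ge0$ at which its state is flagged, and let
$$f_M(n)=|H_M\cap\{0,\dots,n-1\}|.$$

**Theorem 3.1.** *From a flagged machine $M$ one can compute an NFA for a language $L_M$, over an alphabet depending on $M$, with the following properties.*

1. *Given $n$ in unary and a 3-CNF $\psi$ with at most $f_M(n)/3$ clauses, one can build in polynomial time a database with $O(n^3)$ nodes that satisfies $Q_{L_M}$ if and only if $\psi$ is satisfiable.*
2. *$\mathrm{Eval}(L_M)$ can be solved in time $2^{f_M(n)}\,n^{O(1)}$.*

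The proof occupies §§4–6. In particular:

$(*)$ $\mathrm{Eval}(L_M)$ is in P if $H_M$ is finite, and NP-complete if $H_M$ is cofinite.

**Theorem 3.2.** *If P ≠ NP, there are regular languages $L_1,L_2,\dots$ such that the problems $\mathrm{Eval}(L_a)$ are pairwise incomparable under polynomial-time Turing reductions. In particular, none of them is in P or NP-hard.*

*Proof.* Let $\Pi$ be a program that prints a finite or infinite sequence of positive integers. Let $M_a$ simulate $\Pi$ and be flagged exactly while the last number printed is $a$. Put $L_a=L_{M_a}$. By the recursion theorem, $\Pi$ may use its own code. It can thus compute the languages $L_a$ and decide $\mathrm{Eval}(L_a)$ by brute force.

The program enumerates all triples $(a,b,N)$, where $a\ne b$ and $N$ is a clocked polynomial-time oracle machine. For each triple it prints $a$. It then searches for an instance of $\mathrm{Eval}(L_a)$ on which $N$ errs when given the oracle $\mathrm{Eval}(L_b)$.

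If a search never ends, then $N$ is a correct reduction, $H_{M_a}$ is cofinite and $H_{M_b}$ is finite. By $(*)$ this gives P = NP. So every search ends and every reduction fails. ∎

**Theorem 3.3.** *If P ≠ NP, the set of NFAs whose language $L$ satisfies $\mathrm{Eval}(L)\in\mathrm P$ is $\Sigma^0_2$-complete.*

*Proof.* The condition says that some clocked polynomial-time machine is correct on all databases, so it is $\Sigma^0_2$.

For hardness we reduce from finiteness of a recursively enumerable set $W$, which is $\Sigma^0_2$-complete [13]. Let $M$ enumerate $W$ with its flag down. When the $k$-th element appears, $M$ raises the flag until it finds an error of the $k$-th clocked machine on $\mathrm{Eval}(L_M)$. This again uses the recursion theorem, and each search ends by $(*)$.

If $W$ is finite, then so is $H_M$, and $\mathrm{Eval}(L_M)\in\mathrm P$. Otherwise every clocked machine errs. ∎

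**Theorem 3.4.** *For every integer $c\ge2$ there is a regular $L$ such that $\mathrm{Eval}(L)$ can be solved in time $2^{O(\log^c n)}$ but, under ETH, not in time $2^{o(\log^c n)}$.*

*Proof.* Let $M$ work in stages. Stage $s$ lasts between $2^s$ and $2^{O(s)}$ steps, of which exactly $s^{c-1}$ are flagged. Then $f_M(n)=\Theta(\log^c n)$, which gives the upper bound.

A 3-CNF with $\mu$ clauses reduces to $\mathrm{Eval}(L_M)$ in time $2^{O(\mu^{1/c})}$. An algorithm running in time $2^{o(\log^c n)}$ would thus solve 3-SAT in time $2^{o(\mu)}$. This contradicts ETH, by the sparsification lemma [8]. ∎

## 4 The language $L_M$

*High-level idea.* We set $L_M=L_{\rm main}\cup L_{\rm bad}$. A path matching $L_{\rm main}$ has five consecutive parts, called lines $0,\dots,4$. Lines 1 to 4 run through *blocks*, and in each block the path chooses a bit. Blocks of different lines share nodes, which forces their bits to agree.

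In the intended databases, blocks are chained through the lines $1,2,3,4,1,2,\dots$, and each chain carries one propositional variable. Line 0 checks the clauses by reading bits at special blocks, called *taps*. Each round of a chain also carries a configuration of $M$, and taps are allowed only at flagged configurations.

The language $L_{\rm bad}$ is tractable and has no match in the intended databases. In every database where it has no match, a bit that can be chosen in two ways will turn out to belong to such a chain.

We assume that the states of $M$ contain a parity bit, initially 0 and flipped by every step. Configurations are non-empty words over an alphabet $\Gamma$, in the usual way. An initial configuration may have any number of blank cells. We write $D\vdash U$ if $D$ and $U$ have the same length and $U$ is the successor of $D$. A finite automaton reading both words in parallel can check this.

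### 4.1 Lines

A **line** is a sequence of **cells**, drawn horizontally. Lines 1 and 3 are traveled from left to right, and lines 0, 2 and 4 from right to left. The words *first*, *last*, *before* and *after* refer to the direction of travel.

A line begins with a start cell and finishes with an end cell. In between it consists of gap cells and **blocks**, with a gap cell on both sides of each block. From left to right, a block has the form
$$\begin{array}{ll}
u_1\,d_1\,u_2\,d_2\;p\,z\,z'\,p'\;u_3\,d_3\cdots u_\ell\,d_\ell &\text{in lines 1 and 3,}\\
u_1\,d_1\;z\,z'\;u_2\,d_2\,u_3\,d_3\cdots u_\ell\,d_\ell &\text{in lines 2 and 4,}
\end{array}$$
where $\ell\ge5$. Line 0 has **probes** $p\,p'$ in place of blocks.

The step between $z$ and $z'$ is the **neck** of the block, and the stretch from $u_1$ to $d_3$ is its **head**. The $u$-cells carry letters spelling $1\,2\,3\,U\dashv$, and the $d$-cells carry letters spelling $1\,2\,3\,D\dashv$. Here $1,2,3,\dashv$ are new letters and $U,D\in\Gamma^{\ell-4}$. In lines 2, 3 and 4 we require $U=D$.

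Line 1 is divided into **sections**, without cutting any block. They are numbered $\dots,2,1,0$ from left to right, and the **color** of a section is the parity of its number. Some blocks of line 1 are declared to be **taps**. We require that:

- each section has at most one tap, and the word $U$ of a tap has a flagged state;
- in section 0, every $U$ is an initial configuration;
- in section $k>0$, every block has $D\vdash U$, and the parity bit of $U$ is $k \bmod 2$.

The cells $u_c,d_c$ have **rank** $\min(c,3)-1$. The cell $p$ has rank 0, and $p'$ has rank 2. The **place** of a cell is its kind ($u,d,p,p',z,z'$, gap, start or end) together with its rank, if it has one. Every cell also has a **phase** in $\mathbb Z_3$, which increases by one from each cell to its right neighbor.

The **mark** of a cell consists of its place, phase and letter. In line 1 it also records the color, whether the cell is the last of its section, and whether it lies in a tap. The admissible mark sequences of each line form a regular language. Fix its minimal DFA, reading in the direction of travel.

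### 4.2 Labels

A **state** of line $i$ describes a cell of some admissible line $i$. It consists of the mark, the DFA state reached after reading that mark, and, for cells of kind $u,d,p,p'$, a **value** in $\{0,1\}$. Two states form a **transition** if the DFA moves from the first to the second and their values agree whenever both have one.

The value can therefore change within a block only at the neck. A block is **crooked** if it does, and **straight** otherwise.

The **links** are the pairs of lines $(0,1),(1,2),(2,3),(3,4),(4,1)$. Each has an odd and an even line. The **ports** of a link $(i,j)$ with $i\neq0$ are the $d$-cells of line $i$ and the $u$-cells of line $j$. The ports of $(0,1)$ are the cells $p,p'$ of probes and taps.

Two states, one from each line of a link, are **compatible** if:

- they are ports of that link with the same letter (for the link $(0,1)$, with the same place);
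- their values differ;
- the phase in the odd line minus the phase in the even line equals their rank, modulo 3.

A **type** is a single state or a compatible pair of states. Let $A_i$ be the set of triples $(\tau,i,\tau')$ such that the types $\tau,\tau'$ contain states forming a transition of line $i$. The alphabet of $L_M$ is $A_0\cup\dots\cup A_4\cup\{\#\}$.

A word without $\#$ is **well-typed** if the target type of each letter is the source type of the next. A walk with such a label gives a type to each of its positions. Let $I_i\subseteq A_i$ contain the letters leaving a start cell, and $J_i\subseteq A_i$ those entering an end cell. Let $R_i$ be the set of well-typed words in $I_iA_i^*J_i$. We define
$$L_{\rm main}=R_0\,\#\,R_1\,\#\,R_2\,\#\,R_3\,\#\,R_4 .$$

### 4.3 Bad patterns

The value of a letter of $A_i$ is that of its source or target state in line $i$, if either has one. Its **shape** consists of $i$, the places of these two states, and its value.

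A **side** of a link is the stretch of a straight block or probe from one port of the link to the next. A **face** consists of one side from each line of the link, with different values and with equal ranks at corresponding ends. Identifying corresponding ends gives a directed cycle (Figure 2). A **face word** is a well-typed word whose sequence of shapes is obtained by going once around a face, starting anywhere.

```
line 1 (→)   u1 d1 ------- u2 d2  p z z' p'  u3 d3   u4 d4 ...
                ||            ||                ||      ||
line 2 (←)      u1 d1  z z'   u2 d2 ----------- u3 d3   u4 ...
```

**Figure 2.** Three faces of the link $(1,2)$. Double bars are identifications. For every link other than $(0,1)$, the face with ranks $(0,1)$ contains the neck of the even line, and the face with ranks $(1,2)$ contains that of the odd line.

We use the following notation.

- $X_i$ is the finite set of well-typed words over $A_i$ that spell the head of a crooked block.
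- $K_{ij}=A_i^*\,\#^*A_j^*$.
- $A_1^\gamma$ contains the letters of $A_1$ entering a cell of color $\gamma$.
- $E^\gamma\subseteq A_1^\gamma$ contains those entering the last cell of a section.

The language $L_{\rm bad}$ is the union of the following.

- **(B1)** All two-letter words without $\#$ that are not well-typed.
- **(B2)** All face words.
- **(B3)** $I_i\,K_{ij}\,A_j\,w$, for each link $(i,j)$ with $i\ne0$. Here $w\in A_i^+$ is well-typed and runs from the last port of the link before a neck to the end of that neck.
- **(B4)** $w\,A_i\,K_{ij}\,J_j$, for each link $(i,j)$. Here $w\in A_j^+$ is well-typed and runs from the beginning of a neck to the first port of the link after it.
- **(B5)** $X_i\,A_i\,K_{i,i+1}\,J_{i+1}$ for $i=1,2,3$, and $I_3\,K_{34}\,X_4$.
- **(B6)** $X_4\,A_3\,A_2\,A_1^\gamma\,(A_1^\gamma)^*(A_1^{1-\gamma})^*\,E^{1-\gamma}$ for $\gamma=0,1$.

An NFA for $L_M$ is computable from $M$. The first two languages are finite, and the others are finite unions of languages as in Lemma 2.1. Hence $\mathrm{Eval}(L_{\rm bad})\in\mathrm P$.

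Call a database **clean** if it has no simple path with label in $L_{\rm bad}$. Call a simple path with label in $L_{\rm main}$ a **solution**. In a clean database all blocks of a solution are straight, since a crooked block would give a subpath in (B5).

## 5 The lower bound

*Proof of Theorem 3.1(1).* Let $\psi$ have variables $1,\dots,\nu$, where we may assume $\nu\le n$. Let $C_0,\dots,C_{n-1}$ be the first $n$ configurations of $M$, written on $n$ cells, and put $C_{-1}=C_0$.

*The database.* Each line $i\ge1$ has blocks $B(i,k,x)$ for $0\le k<n$ and $1\le x\le\nu$. They are arranged from left to right by decreasing $k$, and then by increasing $x$. The block $B(1,k,x)$ lies in section $k$ and has $U=C_k$ and $D=C_{k-1}$. For $i\geq2$, the block $B(i,k,x)$ has $U=D=C_{k-1}$. Choose the gaps so that the cell $u_1$ of $B(i,k,x)$ has phase $i-k$.

Each cell that takes a value becomes two nodes, one per value. Every other cell becomes one node. Nodes of consecutive cells are joined unless their values differ. The nodes of a block with a given value form a **lane**.

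To *glue* $B$ to $B'$, identify the node $d_c$ of value $a$ in $B$ with the node $u_c$ of value $1-a$ in $B'$, for all $c$ and $a$. We glue $B(i,k,x)$ to $B(i+1,k,x)$ for $i\le3$, and $B(4,k,x)$ to $B(1,k-1,x)$ for $k>0$. The identified states are compatible: the phase difference is 0 at $c=1$, changes by $2-4\equiv1$ and then by $6-2\equiv1$, and stays constant afterwards.

Assign distinct numbers $k\in H_M\cap\{0,\dots,n-1\}$ to the literal occurrences of $\psi$, clause by clause and in increasing order. If an occurrence of $x$ receives $k$, make $B(1,k,x)$ a tap.

Line 0 treats the clauses in the same order. For each clause it branches at a gap node into one path per literal, and these paths merge at another gap node. Each path contains one probe. We identify its two nodes with the nodes $p,p'$ of the corresponding tap, in the lane whose value falsifies the literal. Choose the value of the probe and the gap lengths so that all phases fit and the identified states are compatible. The DFA of line 0 is minimal, so the branches reach the merging node in the same state.

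Every node now has one type, which determines the labels of the edges. Finally, join the end of each line $i\le 3$ to the start of line $i+1$ by a $\#$-edge. The database has $O(n^3)$ nodes.

**Claim 5.1.** *This database is clean.*

*Proof.* Pattern (B1) labels no walk.

A walk labeled by a face word contains a complete side and changes line at one of its ends. That side therefore belongs to a face of the database. The shapes determine the remaining edges, so the walk goes around this face and repeats its first node.

For the other patterns, note that gluing preserves the left-to-right order, while linked lines run in opposite directions.

In (B3), let $c$ be the port where $w$ begins. The walk reaches $c$ by an edge of line $j$. So it left line $i$ at its end or at a port later than $c$. In both cases it has already traversed the neck that $w$ traverses again.

In (B4), the walk leaves line $j$ at the first port after a neck. It reenters line $j$ at its start or at an earlier port, and must traverse the neck again to reach the end. This also holds for the link $(0,1)$, because the probes of later clauses lie further left.

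In the first case of (B5), the walk traverses a crooked head in a block $B$ and enters line $i+1$ before the head of the block $B'$ glued to $B$. It then traverses the side of $B'$ opposite the neck of $B$. This side has no neck, so it is traversed in one lane. Its ends are two nodes of $B$ of the same value, one on either side of the neck of $B$. The crooked head contains one of them. The second case of (B5) is symmetric.

In (B6), the crooked head ends at $u_1$ in some $B(4,k,x)$. The next three edges lead to $u_2$ in $B(3,k,x)$, to $u_2$ in $B(2,k,x)$, and to $p$ in $B(1,k,x)$. The walk then traverses all of section $k-1$. In particular it traverses the side of $B(1,k-1,x)$ opposite the neck of $B(4,k,x)$, and repeats a node as in (B5). ∎

So $Q_{L_M}$ holds exactly when there is a solution, and the blocks of a solution are straight. Straight traversals of glued blocks are disjoint exactly when their values agree. Hence disjoint lines 1 to 4 correspond to truth assignments. Line 0 can avoid line 1 exactly when every clause has a true literal. ∎

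## 6 The upper bound

We now prove Theorem 3.1(2). The algorithm first tests $L_{\rm bad}$, so we assume that the input is clean. It then tries all choices of ten distinct **terminals** $s_0,t_0,\dots,s_4,t_4$ with $\#$-edges from $t_i$ to $s_{i+1}$ for $i\le3$. Fix one choice.

A **thread** of line $i$ is a walk from $s_i$ to $t_i$ with label in $R_i$ such that:

- all its blocks are straight;
- no inner node is a terminal;
- any three consecutive nodes are distinct.

Let $G_i$ be the union of the threads of line $i$. The three conditions can be checked by remembering the last two edges. Reachability in a product graph therefore computes $G_i$ in polynomial time. It also finds threads, or parts of threads, that avoid given nodes or traverse a given neck with a given value.

### 6.1 How threads intersect

Pattern (B1) does not quite force each node to have one type, because a simple path cannot follow a cycle of length two. Call a non-terminal node **mixed** if threads visit it with different types.

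**Lemma 6.1.** *For each mixed node $v$ there are nodes $x\ne y$ such that every visit of a thread to $v$ has the form $x\,v\,y$ or $y\,v\,x$. Two visits have the same direction if and only if they have the same type. In that case they belong to the same line.*

*Proof.* Let $x\,v\,y$ and $x'\,v\,y'$ be visits of different types. The walks $x\,v\,y'$ and $x'\,v\,y$ have labels in (B1), so $x=y'$ and $x'=y$. Any further visit differs in type from one of these two, and is thus opposite to it. It cannot be opposite to both, so it has the type of the other.

Suppose that threads of different lines visit $v$ with the same type. Then $v$ is a port of their link, and both threads continue to the same node. They give that node different types, since two ports of a link are never adjacent in its odd line. So it is mixed, and is visited with two types in the same direction. This contradicts the first part. ∎

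Two threads that cross a mixed node in opposite directions keep running through the same nodes, on both sides, until they reach a node that is not mixed. We call this stretch a **corridor**. Its ends have incoming and outgoing thread edges, so they are not terminals. Hence the two threads give each end the same type.

A **meeting** of threads of different lines is a pair of positions, one on each, at the same non-mixed node. The lines then form a link, and both positions are ports of it. If two such threads share a mixed node, they share a corridor, and its ends are meetings. *These ends have the same rank*, because the phase difference is constant along a corridor.

**Lemma 6.2.**

1. *A subwalk of a thread with pairwise distinct marks is simple. In particular, sides and heads are simple.*
2. *A well-typed walk in $G_i$ with non-mixed ends can be made into a well-typed simple path by deleting closed subwalks.*

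*Proof.* For (1), take two closest positions with the same node. Their types differ, so by Lemma 6.1 the node after the first equals the node before the second. This gives a closer pair, or a repetition among three consecutive nodes.

For (2), take the earliest position whose node is repeated, and a later position of that node. If their types differed, the node before the first would equal the node after the second, contrary to our choice. So the subwalk between them can be deleted. Repeat this step. ∎

**Lemma 6.3.** *Let threads $P,Q$ meet at $c$. Choose a direction, left or right, in which their blocks or probes have a further port of the link. Then either a corridor of $P,Q$ starts at $c$ in that direction, or the two sides starting there end in a meeting and form a simple cycle.*

In the second case we call the cycle a **closed face** of $P,Q$.

*Proof.* The letters and places at $c$ show that the two sides exist together and end in ports of equal rank. Their values differ. Following one side into $c$ and the other out of $c$ therefore spells a face word. Each side is simple, so by (B2) they share a node other than $c$.

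If they share a mixed node, follow its corridor toward $c$. It ends in a meeting, at the latest when one side reaches $c$. Sides have no inner ports of the link, so that meeting is at $c$ on both sides. Otherwise every shared node is a meeting, and the sides share exactly their ends. ∎

**Lemma 6.4.** *Let $F$ be a closed face that contains a neck.*

1. *No node of $F$ is mixed.*
2. *Let $x\to y$ be an edge of $F$ in line $i$. An edge of $G_i$ with the same value, or likewise without a value, leaves $x$ if and only if it enters $y$.*

*Proof.* (1) A mixed node on a side lies in a corridor contained in that side, because the ends of the side are not mixed.

If the opposite thread belongs to another line, the ends of the corridor are two ports of one link with the same rank. No side of $F$ contains two such ports.

If it belongs to the same line, the two traversals form a cycle of transitions through a cell of a head. Sides have at most six edges, so this cycle has length at most 12. But such a cycle contains a whole block and a gap cell, which makes at least 13 cells.

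(2) Let $x\to y'$ be such an edge. The type of $x$ determines the next place, so this edge has the shape of $x\to y$. The walk from $y$ around $F$ to $x$ and on to $y'$ spells a face word. Hence $y'$ lies on $F$. Only $y$ has a state of line $i$ with the required place, so $y'=y$. Incoming edges are treated symmetrically. ∎

Call a neck edge of $G_i$ **firm** if its ends are not mixed, and it is both the only edge of $G_i$ leaving its source and the only one entering its target. Necks on closed faces are firm by Lemma 6.4.

For the link $(0,1)$, a **knot** of two threads is a closed face. For the other links, a knot consists of the following, consecutively from left to right on both threads: a closed face with ranks $(0,1)$, zero or more corridors, and a closed face with ranks $(1,2)$. A knot contains one neck of each of its lines other than line 0.

**Lemma 6.5.** *Let $P,Q$ be threads of different lines that share a node.*

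1. *They have a knot. If the shared node lies in a block of $P$ with a firm neck, they have a knot containing the neck of that block.*
2. *Every knot has a node that is visited by $P$, by $Q$, and by every thread traversing one of its necks with the same value as in the knot.*

*Proof.* (1) Start from any meeting. Apply Lemma 6.3 leftward until the rank is 0, and then rightward until it is 2. Corridors preserve ranks, so we pass through a knot.

For the second assertion, start at the shared node. If it is mixed, follow its corridor toward the neck to a meeting in the block. Then apply Lemma 6.3 repeatedly toward the neck. No corridor contains a firm neck, so the neck is crossed by a closed face. For the link $(0,1)$ we are done. Otherwise continue away from this face at its end of rank 1, until another closed face appears.

(2) By Lemma 6.4, a thread that traverses a neck of the knot with the same value follows the whole side containing it. This settles the link $(0,1)$.

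For the other links, say that $P$ is in the odd line, and let $c$ be the left end of the second face. Every such thread of the odd line visits $c$. Such a thread $Q'$ of the even line meets $P$ at the right end of the first face. If a corridor of the knot starts there, the next node of $P$ is mixed. By Lemma 6.4(1), $P$ and $Q'$ then have no closed face to the right, so $Q'$ runs through the same corridor. Repeating this argument shows that $Q'$ visits $c$. ∎

Two blocks are **zipped** if the $d$-cells of one meet the $u$-cells of the other, one by one and in order. The word $D$ of the first is then the word $U$ of the second, and their necks belong to a common knot. Corridors may prevent intersecting blocks from being zipped. They cannot do so when a block meets threads through both its $u$-cells and its $d$-cells.

**Lemma 6.6.** *Suppose that, for some $c$, the cells $u_c$ and $d_c$ of a block $B$ of a thread are meetings with threads $Q^-$ and $Q^+$. Then $B$ is zipped with the blocks of $Q^-$ and $Q^+$ containing these meetings.*

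*Proof.* List the cells $u_1,d_1,u_2,d_2,\dots$ of $B$. Suppose that two consecutive members of the list are meetings. The side that starts at one of them and passes through the other has a non-mixed inner node, so no corridor runs along it. By Lemma 6.3 it lies on a closed face, and its other end is a meeting too.

This propagates through the list in both directions. Letters agree at meetings, so the three blocks begin and end together. ∎

### 6.2 Lines 1 to 4 as a 2-CNF

Suppose that there is a solution with the chosen terminals. Its lines $S_0,\dots,S_4$ are pairwise disjoint simple threads.

We want to show that the necks of knots cannot be bypassed. Patterns (B3) and (B4) give this as soon as one can get from one line of a link to the other. Consecutive lines are joined by a $\#$-edge. For the link $(4,1)$ we need two nodes $m,m'$ of the solution, which the algorithm will guess.

If $S_1$ avoids $G_4$, put $m=t_1$, $m'=s_4$ and $Y=\emptyset$.

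Otherwise, let $m$ be the first node of $S_1$ in $G_4$. It is not mixed, since its predecessor would then lie in $G_4$ too. By Lemma 6.3 it is the first node of a block, since there would otherwise be an earlier meeting.

Consider the nodes that lie on every walk of $G_4$ from $s_4$ to $m$, ordered along a shortest such walk. A walk from $s_4$ that reaches one of them has visited all earlier ones. So $S_4$ visits an initial segment of them. Let $m'$ be the last node of this segment, and let $Y$ be the set of the later nodes. Then $S_4$ avoids $Y$, and $m\in Y$.

For $1\le i\le4$, the **variables** of line $i$ are the firm necks of $G_i$ that separate, in $G_i$,

- $s_i$ from $t_i$, or
- $m$ from $t_1$, if $i=1$, or
- $s_4$ from $m'$, if $i=4$.

The path $S_i$ traverses each variable of line $i$ once, and the order can be computed from $m$ and $m'$. Indeed, the edges separating two nodes occur in the same order on all simple paths between them. In line 1, each variable separates $s_1$ from $m$ or $m$ from $t_1$, and not both. The same holds in line 4 with $m'$.

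A **route** of line $i$ is a thread that traverses each variable of that line exactly once, in this order. A route of line 1 must also visit $m$, and no node of $G_4$ before it. A route of line 4 must also avoid $Y$. Thus $S_1,\dots,S_4$ are routes. A route assigns to each variable of its line the value of the block in which it traverses that variable.

**Lemma 6.7.** *The necks in a knot of two routes are variables. So is the neck in a knot of a thread of line 0 and a route of line 1.*

*Proof.* Let the link be $(i,j)$, with threads $P,Q$ in lines $i,j$ and necks $e,e'$. If $i=0$, only $e'$ exists. Let $\omega$ be the part of the side containing $e$ that runs from its first node $c$ to the end of $e$. Let $\omega'$ be the part of the side containing $e'$ that runs from the beginning of $e'$ to its last node $c'$. These nodes are not mixed. So $c$ is the only node of $\omega$ in $G_j$, and $c'$ is the only node of $\omega'$ in $G_i$.

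*Case $j=i+1$.* Let $W$ be any walk of $G_i$ from $s_i$ to $t_i$. Follow $W$, the $\#$-edge, $Q$ up to its first visit to $c$, and then $\omega$. The label is in (B3). By Lemma 2.1 a node of $\omega$ is repeated, and its other occurrence must be on $W$. By Lemma 6.4(2), $W$ traverses $e$. So $e$ separates $s_i$ from $t_i$.

Symmetrically, let $W'$ be any walk of $G_j$ from $s_j$ to $t_j$. Follow $\omega'$, then $P$ from its last visit to $c'$, the $\#$-edge, and $W'$. By (B4), $W'$ visits $\omega'$, and hence traverses $e'$.

*Case $(i,j)=(4,1)$.* Here $m\ne t_1$. Also $m\notin\{c,c'\}$, because $P$ avoids $Y$. Since $m$ belongs to both $G_1$ and $G_4$, it lies on neither $\omega$ nor $\omega'$.

Let $W$ be any walk of $G_4$ from $s_4$ to $m$. Follow $W$, then $Q$ from its first visit to $m$ to its first visit to $c$, and then $\omega$. As before, (B3) shows that $W$ traverses $e$. The ends of $e$ lie on $P$, hence outside $Y$. So $e$ separates $s_4$ from $m'$.

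The route $P$ travels leftward, so it goes from $c'$ to $e$. We have just seen that $m$ is reachable from $e$ in $G_4$. Hence $G_4$ has a simple path from $c'$ to $m$. Follow $\omega'$, this path, and any walk $W'$ of $G_1$ from $m$ to $t_1$. By (B4), $W'$ traverses $e'$. So $e'$ separates $m$ from $t_1$. ∎

**Lemma 6.8.** *Given $m,m'$, one can compute in polynomial time a 2-CNF $\Phi$ whose models are exactly the assignments given by four pairwise disjoint routes of lines 1 to 4. From a model, such routes can be computed in polynomial time.*

*Proof.* The variables cut a route into segments, with consecutive segments overlapping in one neck. Being a route is a condition on each segment separately, together with agreement of the values at the shared necks. Indeed, any three consecutive nodes lie in one segment, and the first visit to $m$ lies in a known segment. So the assignments given by routes of one line are described by clauses on at most two consecutive variables. Reachability tests compute these clauses and provide the segments.

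For variables $e,e'$ of different lines, add the clause $\neg(e=a\wedge e'=b)$ whenever some node is visited by all threads traversing $e$ with value $a$ and by all threads traversing $e'$ with value $b$. Disjoint routes satisfy these clauses. Intersecting routes violate one of them, by Lemmas 6.5 and 6.7. ∎

### 6.3 Two different choices certify a computation

A **tap variable** is a variable of line 1 whose type says that it lies in a tap. A variable is **free** if it takes both values among the models of $\Phi$.

**Lemma 6.9.** *At most $f_M(n)$ tap variables are free.*

*Proof.* Let $S=(S_1,\dots,S_4)$ come from our solution, and let $S'$ be any tuple of pairwise disjoint routes. Call a variable **split** if $S$ and $S'$ give it different values.

**Claim 6.10.** *Let $\{T,T'\}=\{S,S'\}$, and let $e$ be a split variable of line $i\le3$. Then $T_i$ and $T'_{i+1}$ have a knot containing $e$, and its other neck is a split variable.*

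*Proof.* Let $\pi$ be the part of $T_i$ from the beginning of the head containing $e$ to the end of $e$. It is simple by Lemma 6.2(1). Shorten the part of $T'_i$ after $e$ to a well-typed simple path $\rho$, using Lemma 6.2(2). Its first edge is kept, because $e$ is firm and is traversed only once.

The path $\rho$ does not return to $\pi$. Otherwise we could follow $T_i$ to the common node and continue along $\rho$, obtaining a walk from $s_i$ to $t_i$ that avoids $e$. As $e$ is a variable, we would have $i=1$, with $e$ separating $m$ from $t_1$. Then $T_1$ visits $m$ before $e$. It does so no later than the beginning of $\pi$, since $m$ is the first node of a block. So the walk also leads from $m$ to $t_1$ without $e$, a contradiction.

Thus $\pi\rho$ is a simple path that begins with a crooked head. Extend it by the $\#$-edge and $T'_{i+1}$. By (B5) and Lemma 2.1, $T'_{i+1}$ visits this head. It avoids $T'_i$, so it visits $\pi$. Lemma 6.5(1) gives the knot, and its other neck is a variable by Lemma 6.7. If that variable were not split, $T_i$ and $T_{i+1}$ would intersect by Lemma 6.5(2). ∎

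**Claim 6.11.** *Let $B_1$ be a block of $S_1$ in section $k>0$ whose neck is split. Then section $k-1$ of $S_1$ has a block $B_5$ whose neck is split and whose word $U$ equals the word $D$ of $B_1$.*

*Proof.* Apply Claim 6.10 three times. We obtain blocks $B_2$ of $S'_2$, $B_3$ of $S_3$ and $B_4$ of $S'_4$, all with split necks, such that the necks of consecutive blocks lie in a knot. In both $B_2$ and $B_3$, the cells $u_2$ and $d_2$ are meetings. By Lemma 6.6, consecutive blocks among $B_1,B_2,B_3,B_4$ are zipped.

Let $e$ be the neck of $B_4$. Follow $S_4$ from the beginning of its head containing $e$ to the end of $e$. Continue through the five nodes
$$d_1(B_4),\qquad u_1(B_4)=d_1(B_3),\qquad u_2(B_3)=d_2(B_2),\qquad u_2(B_2)=d_2(B_1),\qquad p(B_1).$$
Call this walk $\pi$. The five nodes lie on closed faces with necks, so they are not mixed. Their types differ from each other and from those of the earlier positions. Hence $\pi$ is simple. As $e$ is split, its label is in $X_4A_3A_2A_1^\gamma$, where $\gamma=k\bmod 2$.

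Extend $\pi$ along $S_1$ to the last cell of section $k-1$. The resulting label is in (B6). Since both $\pi$ and $S_1$ are simple, the extension returns to a node of $\pi$ before $p(B_1)$. This node is:

- not on $S_4$, which is disjoint from $S_1$;
- not $u_1(B_4)$ or $u_2(B_3)$, whose types have no state of line 1;
- not $d_2(B_1)$, because $S_1$ is simple.

So it is $d_1(B_4)$, which is therefore a meeting of $S'_4$ with $S_1$.

Now both $u_1$ and $d_1$ of $B_4$ are meetings. By Lemma 6.6, $B_4$ is zipped with a block $B_5$ of $S_1$ in section $k$ or $k-1$. Lines 2, 3 and 4 copy their words, so the word $U$ of $B_5$ is the word $D$ of $B_1$. Its parity bit places $B_5$ in section $k-1$.

The neck of $B_5$ is a variable by Lemma 6.7. It is split, since otherwise $S'_1$ would intersect $S'_4$ by Lemma 6.5(2). ∎

Now let $e$ be a free tap variable, and choose $S'$ so that $e$ is split. Let its block on $S_1$ lie in section $k$. Applying Claim 6.11 repeatedly leads to section 0 and gives configurations
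$$U_0\vdash U_1\vdash\dots\vdash U_k,$$
where $U_0$ is initial and $U_k$ is the word $U$ of the tap. The state of $U_k$ is flagged, so $k\in H_M$. Also $k<n$, because $S_1$ is simple. Each section has at most one tap, and the lemma follows. ∎

### 6.4 The algorithm

*Proof of Theorem 3.1(2).* Accept if the input is not clean. Otherwise compute $f_M(n)$ by simulating $M$. Try all choices of terminals and of $m,m'$, discarding those for which the objects of §6.2 are undefined. For each choice:

1. Compute $\Phi$ and its free tap variables, using 2-SAT [2]. Discard the choice if $\Phi$ is unsatisfiable or has more than $f_M(n)$ free tap variables.
2. For each assignment to the free tap variables, try to extend it to a model of $\Phi$. Build the corresponding four routes, and search for a thread of line 0 that avoids them.
3. Accept if this gives five pairwise disjoint threads, which is checked directly.

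Reject if no choice succeeds. The running time is $2^{f_M(n)}n^{O(1)}$.

If step 3 accepts, Lemma 6.2(2) shortens the five threads to simple paths. Together with the $\#$-edges they form a solution.

Conversely, let $S_0,\dots,S_4$ be a solution, and consider the terminals and nodes $m,m'$ that it determines. By Lemmas 6.8 and 6.9, this choice is not discarded. At some point, step 2 finds a model that agrees with the solution on all tap variables. Let $P$ be the resulting route of line 1.

If $P$ intersected $S_0$, they would have a knot whose neck is a tap variable, by Lemmas 6.5(1) and 6.7. The path $S_1$ gives this variable the same value, so it would intersect $S_0$ by Lemma 6.5(2). This is impossible, so $S_0$ avoids $P$. It also avoids the other three routes, because their lines are not linked to line 0. The algorithm therefore accepts. ∎

## 7 Discussion and Outlook

Unless P = NP, the data complexity of CRPQs under either injective semantics takes infinitely many polynomial-time degrees, and no algorithm recognizes the tractable queries. This needs neither conjunction nor inverse edges. Quantifying the end nodes of one atom is enough, because one part of the language can then constrain the databases on which another part has to be evaluated.

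Both quantifiers matter to our proof, since the bad patterns must be able to start and end anywhere. We do not know whether a dichotomy holds when exactly one end node is given. We have also not treated trail semantics, or an alphabet fixed independently of the query.

Classifications remain possible for restricted regular expressions. The unlabeled subdivision problem [4] is one such restriction, and the simple expressions common in query logs are another. Our results show that any decidable classification into P and NP-complete must leave out some Boolean one-atom queries, unless P = NP.
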